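\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Ureg}{\mathcal U_{\mathrm{reg}}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Optimal control with transformed proper orthogonal decomposition beyond small controls}
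\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transformed proper orthogonal decomposition reduces a linear evolution equation to a nonlinear system whose mass matrix may become singular. When the transformation is the group generated by the equation, Breiten, Burela and Schulze proved that this system is well-posed for small controls and has an optimal control for large regularization. We treat controls of any size and every positive regularization parameter. If the group is bounded and an explicit matrix has rank at least three, uniformly in the transformation parameter, then an open and dense set of $L^2$ controls has a unique $H^1$ solution with invertible mass matrix on the whole time interval. For an arbitrary group and pointwise rank at least three, a generic control can fail only through an unbounded transformation parameter. For periodic groups, every control has a weak solution, in which this parameter may jump. An optimal control exists among relaxed solutions for every regularization parameter, provided that the group is periodic or the transformation parameter is confined to a compact interval containing its uncontrolled path. Examples for periodic advection show that rank two does not suffice, that exceptional controls occur, and that minimizers with a continuous transformation parameter need not exist.
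\end{abstract}

\noindent{\small\textbf{AMS subject classifications:} 34A09, 35L02, 49J15, 49M41}

\section{Introduction}\label{sec:intro}

We study reduced-order models (ROMs) for the linear control system
\begin{equation}\label{eq:fom}
 \dot y(t)=\cA y(t)+\cB u(t),\quad t\in(0,T],\qquad y(0)=y_0 .
\end{equation}
Here $\cA$ generates a strongly continuous group $\cT$ on a real Hilbert space $H$, and $\cB\in\mathcal L(U,H)$ with $U=\R^m$. Given $\mu>0$ and $y_{\mathrm d}\in L^2(0,T;H)$, the control is to minimize
\begin{equation}\label{eq:cost}
 \cJ(y,u)=\frac12\int_0^T\|y-y_{\mathrm d}\|^2\dd t+\frac\mu2\int_0^T\|u\|^2\dd t .
\end{equation}
The model case is the 1D advection equation with periodic boundary conditions, for which $\cT$ is a shift.

Linear spaces of low dimension approximate such transport problems poorly; see the survey \cite{HPU}. The shifted proper orthogonal decomposition (sPOD) \cite{RSSM} and its extension to other transformations (tPOD) therefore move the modes. With a single frame, the ansatz is $y\approx\cT(z)\sum_i\alpha_i\phi_i$, with amplitudes $\alpha(t)$ and a path $z(t)$. Black, Schulze and Unger \cite{BSU} derived the associated Galerkin model (tPOD-G) and pointed out that its mass matrix can degenerate.

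The closest work to ours is that of Breiten, Burela and Schulze \cite{BBS}. They prove that the tPOD-G model for \eqref{eq:fom} has a unique $H^1$ solution if $\|u\|_{L^2}$ lies below an explicit threshold \cite[Theorem~3.1]{BBS}. From this they obtain an optimal control for sufficiently large $\mu$ \cite[Theorem~3.3]{BBS}. Both restrictions ensure that the control is too weak to reach a degenerate state. Their later paper \cite{BBS2} reduces the optimality system and handles a singular mass matrix by numerical regularization. For general nonlinear parametrizations, degeneracy has been addressed by changing the equation, through a Tikhonov term \cite{FLLN} or through inertia \cite{RP}. In the analysis of optimal control with dynamical low-rank models by Carrel and Vanzan, solvability without loss of rank is a hypothesis \cite[Assumption~3.1]{CV}. We know of no earlier result for the unregularized tPOD-G model that covers controls large enough to reach its degenerate states.

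We work under the standing assumption of \cite{BBS}, restated as Assumption~\ref{as:1}. Our rank conditions concern the third singular value $\sigma_3$ of the matrix $\Gamma(z)$ in \eqref{eq:Gamma}, which can be computed from the coefficients of the ROM. The contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} replaces smallness by a rank condition. If $\cT$ is bounded and $\inf_z\sigma_3(\Gamma(z))>0$, then the ROM has a unique $H^1$ solution with invertible mass matrix on $[0,T]$ for an open and dense set of controls in $L^2(0,T;U)$. The equation and the solution class are those of \cite{BBS}. For an arbitrary group with $\rank\Gamma(z)\ge3$ for all $z$, a generic control has either such a solution or an unbounded path.
\item For periodic groups, Theorem~\ref{thm:weak} gives a weak solution for every control, with no rank condition. A weak solution satisfies the same Galerkin condition, but $H^1$ regularity is required only of the reconstructed state.
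\item Theorem~\ref{thm:opt} gives an optimal control among relaxed solutions for every $\mu>0$, again with no rank condition. It holds for every group under a bound on the path, and for periodic groups without such a bound. The optimal state is a weak solution if the span of the modes contains no nonzero $\cA$-invariant subspace.
\item Propositions~\ref{prop:two}--\ref{prop:jump} show that rank three cannot be lowered to two, that the path can escape for an open set of controls if the group is unbounded, and that uniqueness can fail for exceptional controls. They also give, for every $\mu>0$, a target for which no minimizer exists in the solution class of \cite{BBS}.
\end{itemize}

The density proof steers the state around the degenerate set by repeated short maneuvers. This strategy comes from the evasion games of Pontryagin and Mishchenko \cite{PM}. Two additional difficulties arise here: the reduced vector field is unbounded near the set to be avoided, and all maneuvers together must be small in $L^2$.

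Section~\ref{sec:mor} describes the ROM and its degenerate states. Section~\ref{sec:oc} contains the existence results, and Section~\ref{sec:ex} the examples. Open questions are collected in Section~\ref{sec:concl}.

\subsection*{Notation}
We write $\|\cdot\|$ for Euclidean, Hilbert space and operator norms, and $\ran$ for the range of a linear map. The third largest singular value $\sigma_3$ is zero if the rank is less than three. The group is \emph{bounded} if $\sup_z\|\cT(z)\|<\infty$, and \emph{periodic} if $\cT(z)=I$ for some $z>0$. Time arguments are often omitted, and relations involving time derivatives hold almost everywhere.

\section{Model order reduction with transformed modes}\label{sec:mor}

\subsection{tPOD-Galerkin method}

The following assumption is in force throughout.

\begin{assumption}\label{as:1}
The operator $\cA$ generates the strongly continuous group $\cT$, and $b:=\|\cB\|>0$. The modes $\phi_1,\dots,\phi_\ell\in\mathcal D(\cA^2)$ are orthonormal. With $V\beta:=\sum_i\beta_i\phi_i$ and $W:=\cA V$, the initial value $w_0=(\alpha_0,z_0)\in\R^\ell\times\R$ satisfies $W\alpha_0\notin\ran V$.
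\end{assumption}

For $w=(\alpha,z)$, the reconstructed state and its derivative are
\[
 Y(w)=\cT(z)V\alpha,\qquad Y'(w)(\beta,\zeta)=\cT(z)(V\beta+\zeta W\alpha).
\]
With $e_z=(0,1)$ and the mass matrix $\mathsf M(w)=Y'(w)^*Y'(w)$, the tPOD-G model reads
\begin{equation}\label{eq:rom}
 \mathsf M(w)(\dot w-e_z)=Y'(w)^*\cB u,\qquad w(0)=w_0 .
\end{equation}
We call its absolutely continuous solutions \emph{classical}. These are the Carath\'eodory solutions used in \cite{BBS}. We abbreviate $Y(t)=Y(w(t))$. Since $Y'(w)e_z=\cA Y$, equation \eqref{eq:rom} is the Galerkin condition
\begin{equation}\label{eq:gal}
 Y'(w)^*r=0,\qquad r:=\dot Y-\cA Y-\cB u .
\end{equation}
If $P=P(w)$ denotes the orthogonal projection onto $\ran Y'(w)$, a classical solution therefore satisfies
\begin{equation}\label{eq:proj}
 \dot Y=\cA Y+P\cB u .
\end{equation}

Let $h:=(I-VV^*)W$. The mass matrix is invertible exactly when $h\alpha\ne0$, and we then call $w$ \emph{regular}. On the open set of regular points, \eqref{eq:rom} becomes
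\begin{equation}\label{eq:ode}
 \dot w=e_z+G(w)u,\qquad G(w):=\mathsf M(w)^{-1}Y'(w)^*\cB,
\end{equation}
with $G$ continuously differentiable. By Carath\'eodory's existence and uniqueness theorem \cite[Section~I.5]{Hale}, each $u\in L^2(0,T;U)$ has a unique maximal solution within this set. We call it \emph{the regular solution}. It is $H^1$ on compact subintervals of its domain. We set
\[
 \Ureg:=\{u\in L^2(0,T;U): \text{the regular solution is defined on all of }[0,T]\}.
\]
The proof of \cite[Theorem~3.1]{BBS} shows that $\Ureg$ contains an explicit ball around zero.

Put $\cV_z:=\cT(z)\ran V$, and let $\Pi(z)$ be the orthogonal projection onto $\cV_z$. With the ROM coefficients $M_1(z)=(\cT(z)V)^*\cT(z)V$ and $B_1(z)=(\cT(z)V)^*\cB$, define
\begin{equation}\label{eq:Gamma}
 L(z):=M_1(z)^{-1}(\cT(z)V)^*,\qquad \Gamma(z):=hL(z)\cB=hM_1(z)^{-1}B_1(z).
\end{equation}
Thus $\Gamma(z)$ describes how the control moves $h\alpha$ when the frame is held fixed. Note that $L(z)\cT(z)V=I$ and $L(z)\Pi(z)=L(z)P=L(z)$.

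We call a closed interval $\cZ\subseteq\R$ \emph{admissible} if $C_{\cZ}:=\sup_{z\in\cZ}\max\{\|\cT(z)\|,\|\cT(-z)\|\}$ is finite. Compact intervals are always admissible, and $\R$ is admissible for bounded groups. On an admissible interval, $\cT(z)V$ is Lipschitz in $z$ and has singular values in $[C_{\cZ}^{-1},C_{\cZ}]$. Hence $L$ and $\Pi$ are bounded and Lipschitz there. Since $\ran V+\ran W$ is a finite-dimensional subspace of $\mathcal D(\cA)$, there is also $\kappa\ge0$ such that
\begin{equation}\label{eq:kappa}
 \|\cA y\|\le\kappa\|y\|,\qquad \|\cT(z'-z)y-y\|\le\kappa|z'-z|\,\|y\|
\end{equation}
for $z,z'\in\cZ$ and $y\in\cT(z)(\ran V+\ran W)$. In particular, as long as $z\in\cZ$, equation \eqref{eq:proj} gives
\begin{equation}\label{eq:apriori}
 \|\dot Y\|\le\kappa\|Y\|+b\|u\| .
\end{equation}
By Gr\"onwall's inequality, $Y$ and $\alpha=L(z)Y$ are then bounded in terms of the initial value and $\|u\|_{L^2}$, however ill-conditioned $\mathsf M$ is.

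\subsection{Degenerate states}

We sort the amplitudes by the standard recursion for the unobservable subspace of a linear system \cite{Won}:
\[
 K_0:=\R^\ell,\qquad K_{j+1}:=\{\beta\in K_j: W\beta\in VK_j\}.
\]
Then $K_1=\ker h$ and $K_{\ell+1}=K_\ell$. The space $\cE:=VK_\ell$ is the largest $\cA$-invariant subspace of $\ran V$. Being finite-dimensional, it is also invariant under $\cT$, so $\cE\subseteq\cV_z$ for all $z$. Let $Q$ be the orthogonal projection onto $\cE^\perp$, and set
\[
 X:=QY\in\cV_z,\qquad \rho:=\|X\|=\dist(Y,\cE).
\]
We have $\rho>0$ at regular points. Since $\cE\subseteq\ran P$, the projections $P$ and $Q$ commute. The next lemma shows that $X$ controls the path as long as $\rho>0$, even where the mass matrix is singular.

\begin{lemma}\label{lem:path}
Let $\cZ$ be admissible. There are constants $\vartheta(\lambda)>0$, for $\lambda>0$, and $D>0$ such that the following holds for every continuous $w\colon[s,t]\to\R^\ell\times\cZ$ with $\rho(s)>0$.
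\begin{enumerate}
\item[(a)] If $\|X(\tau)-X(s)\|\le\vartheta(\lambda)\rho(s)$ for all $\tau\in[s,t]$, then $|z(t)-z(s)|\le\lambda$.
\item[(b)] If $X$ is absolutely continuous, $\rho>0$ and $\int_s^t\|\dot X\|/\rho\dd\tau\le2$, then $|z(t)-z(s)|\le D$ and $|\ln(\rho(t)/\rho(s))|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider on $\cV_0$ the seminorms $p_\pm(y):=\max_{0\le\zeta\le\lambda}\dist(y,\cV_{\pm\zeta})$. If $p_\pm(y)=0$, then $\cT(\mp\zeta)y=V\beta(\zeta)$ on $[0,\lambda]$, where $\beta$ is $C^1$ and $V\beta'=\mp W\beta$. If $\beta$ takes values in $K_j$, then so does $\beta'$, and hence $\beta$ takes values in $K_{j+1}$. By induction, $y\in\cE$. Both seminorms thus have kernel $\cE$, and finite dimensionality gives $c>0$ with $p_\pm\ge c\dist(\cdot,\cE)$.

Suppose in (a) that $|z(t)-z(s)|>\lambda$, and put $y=\cT(-z(s))X(s)\in\cV_0\setminus\cE$. For one choice of sign, $z$ takes every value $z(s)\pm\zeta$ with $0\le\zeta\le\lambda$. As $X(\tau)\in\cV_{z(\tau)}$, we obtain
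\[
 p_\pm(y)\le C_{\cZ}\vartheta(\lambda)\rho(s)\le C_{\cZ}^2\vartheta(\lambda)\dist(y,\cE).
\]
This is impossible for $\vartheta(\lambda):=c/(2C_{\cZ}^2)$.

In (b), the bound on $\rho$ follows from $|\dot\rho|\le\|\dot X\|$. The same inequality shows that $\|X-X(s')\|\le\vartheta(1)\rho(s')$ on every subinterval $[s',t']$ over which the integral is at most $\ln(1+\vartheta(1))$. At most $D:=1+2/\ln(1+\vartheta(1))$ such subintervals are needed to cover $[s,t]$, and (a) applies to each.
\end{proof}

\subsection{Weak and relaxed solutions}

If $Y\in\cE$, every value of $z$ can represent $Y$. The following notions drop the continuity of the path at these states.

\begin{definition}\label{def:weak}
Let $w\colon[0,T]\to\R^{\ell+1}$ be measurable with $w(0)=w_0$. We call $w$ a \emph{trajectory} if $Y=Y(w)$ is continuous and belongs to $H^1(0,T;H)$, and $w$ is continuous on the relatively open set $\mathcal O:=\{t:Y(t)\notin\cE\}$. A trajectory is a \emph{weak solution} for the control $u$ if \eqref{eq:gal} holds a.e.\ on $[0,T]$. It is a \emph{relaxed solution} if \eqref{eq:gal} holds a.e.\ on $\mathcal O$ and $r\perp\cE$ a.e.\ outside $\mathcal O$.
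\end{definition}

Classical solutions are weak by \eqref{eq:proj}, and weak solutions are relaxed.

\begin{lemma}\label{lem:relaxed}
Let $w$ be a relaxed solution. Then $\dot Y-\cA Y$ equals $P\cB u$ a.e.\ on $\mathcal O$ and $(I-Q)\cB u$ a.e.\ outside $\mathcal O$. Moreover, $w$ coincides with the regular solution on the domain of the latter.
\end{lemma}

\begin{proof}
The derivative of $QY$ vanishes a.e.\ on its zero set. So $\dot Y-\cA Y\in\cE$ a.e.\ outside $\mathcal O$, and $r\perp\cE$ gives the formula there.

The set $\mathcal O$ is the union of the sets $S_j=\{t:\alpha(t)\in K_j\setminus K_{j+1}\}$, $0\le j<\ell$. Almost every $t\in S_j$ is a point of differentiability of $Y$ and a limit of other points $t_n\in S_j$. Continuity of $w$ gives
\[
 Y(t_n)-Y(t)=Y'(w(t))\big(w(t_n)-w(t)\big)+o\big(\|w(t_n)-w(t)\|\big).
\]
The increments of $w$ lie in $K_j\times\R$. On this space $Y'(w(t))$ is injective, because $W\alpha(t)\notin VK_j$. Hence $\|w(t_n)-w(t)\|=O(|t_n-t|)$, and division by $t_n-t$ shows that $\dot Y(t)\in\ran Y'(w(t))$. Together with \eqref{eq:gal}, this gives the formula on $\mathcal O$.

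Near a regular point, the map $w\mapsto Y(w)$ is a $C^1$ immersion and therefore locally bi-Lipschitz. So $w$ is locally $H^1$ on the open set of times at which it is regular, and it solves \eqref{eq:ode} there. Suppose that $w$ agrees with the regular solution on $[0,s)$, where $s>0$ belongs to the domain of the latter. Then $s\in\mathcal O$ by continuity of $Y$, so the two agree at $s$ as well. Local uniqueness for \eqref{eq:ode}, applied at $0$ and at such times $s$, completes the proof.
\end{proof}

\section{Optimal control with the reduced-order model}\label{sec:oc}

\subsection{Well-posedness for generic controls}

The lemmas and the proposition of this subsection use the following hypothesis.

\begin{assumption}\label{as:2}
The admissible interval $\cZ$ contains $z_0$ in its interior, and $\inf_{z\in\cZ}\sigma_3(\Gamma(z))>0$.
\end{assumption}

We first avoid the degenerate states with $\rho>0$. The reason for the number three is that the dangerous velocities of $h\alpha$ lie near a two-dimensional cone.

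\begin{lemma}\label{lem:cone}
Let Assumption~\ref{as:2} hold, let $v\in U$ and $\varepsilon>0$, and put $\Omega(z):=L(z)\cT(z)W$. There are $\lambda_0,\eta_0>0$ with the following property. For each $z\in\cZ$ and $a\in\R^\ell$ with $ha\ne0$, there is $\tilde v\in U$ with $\|\tilde v-v\|\le\varepsilon$ and
\[
 \|he^{-\zeta\Omega(z)}a+\tau\Gamma(z)\tilde v\|\ge\eta_0\tau\qquad\text{for all }\tau>0,\ |\zeta|\le\lambda_0 .
\]
\end{lemma}

\begin{proof}
Let $\gamma(\zeta)=he^{-\zeta\Omega(z)}a$, with coordinates $\gamma_i$ in an orthonormal basis of $\ran h$. All constants below are independent of $z$ and $a$.

We begin with the classical zero bound of de la Vall\'ee Poussin \cite{VP}. By the Cayley--Hamilton theorem, each linear combination $f$ of the $\gamma_i$ solves $f^{(\ell)}=\sum_{k<\ell}c_kf^{(k)}$. Since $\Omega$ is bounded on $\cZ$, we have $|c_k|\le C$. Choose $\lambda_0\le1/2$ with $2\lambda_0\ell C<1$. If $f$ has $\ell$ zeros in $[-\lambda_0,\lambda_0]$, Rolle's theorem gives $\|f^{(k)}\|_\infty\le2\lambda_0\|f^{(k+1)}\|_\infty$ on this interval for all $k<\ell$. The differential equation then forces $f\equiv0$.

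For an integer $n\ge1$, apply this to the functions $\gamma_i-(k/n)\gamma_j$ with $i\ne j$ and integers $|k|\le n$. Those that do not vanish identically cut $[-\lambda_0,\lambda_0]$ into $O(n)$ points and open intervals, on each of which all these functions have constant sign. On each piece where $\gamma\ne0$, one fixed coordinate $\gamma_j$ has maximal modulus and constant sign, and every quotient $\gamma_i/\gamma_j$ varies by at most $1/n$. We measure distances in the maximum norm $|\cdot|_\infty$ of the coordinates. Then $\gamma/|\gamma|_\infty$ varies by at most $1/n$ on each piece. Splitting the radial variable into $n$ parts, we find that the portion of the cone
\[
 \mathcal C:=\{-c\gamma(\zeta):c\ge0,\ |\zeta|\le\lambda_0\}
\]
in the ball of radius $R$ is covered by $O(n^2)$ sets of diameter at most $2R/n$. We take $R=1+(\|v\|+\varepsilon)\sup_{\cZ}\|\Gamma\|$.

By Assumption~\ref{as:2}, the set $\{\Gamma(z)\tilde v:\|\tilde v-v\|\le\varepsilon\}$ contains a three-dimensional ball of fixed radius. It therefore contains at least $cn^3$ points with mutual distances greater than $4R/n$, for some $c>0$. Each covering set is within distance $R/n$ of at most one of them. For a fixed large $n$, one of these points thus has distance at least $\eta_0:=\min\{1,R/n\}$ from $\mathcal C$. As $-\gamma(\zeta)/\tau\in\mathcal C$, the claim follows.
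\end{proof}

\begin{lemma}\label{lem:hold}
Let Assumption~\ref{as:2} hold. Let $v\in U$, $\varepsilon>0$ and $\delta>0$, and prescribe at time $t_1<t_2$ a regular state with $z\in\cZ$ and $\rho>\delta$. There is a piecewise constant control $\tilde u$ with $\|\tilde u(t)-v\|\le\varepsilon$ whose solution is regular up to and including the first time at which $t=t_2$, $\rho=\delta$ or $z\in\partial\cZ$.
\end{lemma}

\begin{proof}
We consider solutions only up to the time named in the lemma. By \eqref{eq:apriori}, $\alpha$ and $\dot Y$ are bounded uniformly over all controls with $\|\tilde u(t)-v\|\le\varepsilon$. Take $\lambda_0,\eta_0$ from Lemma~\ref{lem:cone}, and let $\lambda\in(0,\lambda_0/2]$ be fixed below. Since $\rho\ge\delta$, Lemma~\ref{lem:path}(a) gives $\tau\in(0,\lambda]$ such that $|z(t)-z(s)|\le\lambda$ for $0\le t-s\le\tau$ along all these solutions. It suffices to advance by the time $\tau$ from any regular state reached at a time $s$, because finitely many such steps cover $[t_1,t_2]$.

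Write $z_s=z(s)$ and $\Omega=\Omega(z_s)$. On $[s,s+\tau]$ use the constant control $\tilde v$ that Lemma~\ref{lem:cone} assigns to $z_s$ and $\alpha(s)$. The function $\zeta(t)=z(t)-z_s-(t-s)$ satisfies $|\zeta|\le2\lambda$, and \eqref{eq:proj} reads
\[
 \cT(z)(V\dot\alpha+\dot\zeta W\alpha)=P\cB\tilde v .
\]
Apply $L(z_s)\cT(z_s-z)$. By \eqref{eq:kappa}, the Lipschitz continuity of $L$ and $L(z)P=L(z)$, we get
\[
 \dot\alpha+\dot\zeta\,\Omega\alpha=L(z_s)\cT(z_s-z)P\cB\tilde v=L(z_s)\cB\tilde v+O(\lambda).
\]
The left-hand side equals $e^{-\zeta\Omega}\frac{\mathrm d}{\mathrm dt}(e^{\zeta\Omega}\alpha)$, so we can integrate without any bound on $\dot\zeta$. This yields
\[
 h\alpha(t)=he^{-\zeta(t)\Omega}\alpha(s)+(t-s)\big(\Gamma(z_s)\tilde v+O(\lambda)\big).
\]
The implied constants do not depend on $\lambda$, $s$ or the state. We fix $\lambda$ so small that the last error term has norm at most $\eta_0/2$. Then
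\begin{equation}\label{eq:away}
 \|h\alpha(t)\|\ge\tfrac12\eta_0(t-s).
\end{equation}
Suppose that the regular solution ceased to exist at some $t_*\in(s,s+\tau]$. As $t\uparrow t_*$, the state $Y$ converges. So does $z$, by Lemma~\ref{lem:path}(a), and hence so does $\alpha=L(z)Y$. The limit is regular by \eqref{eq:away}, so the solution can be continued, a contradiction.
\end{proof}

We refer to the control in Lemma~\ref{lem:hold} as \emph{holding $v$ with tolerance $\varepsilon$ and floor $\delta$}. It remains to keep $\rho$ positive. For this we move the held value along a segment on which the control acts effectively.

\begin{lemma}\label{lem:segment}
Let Assumption~\ref{as:2} hold, and let $v\in U$ and $\varepsilon\in(0,1]$. There is $C_1>0$ such that for all $z_1\in\cZ$, $R\ge1$ and $d\in U$, some $\xi\in U$ with $\|\xi\|\le\varepsilon$ and $d^\top\xi\ge0$ satisfies
\begin{equation}\label{eq:segment}
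 \int_0^1\frac{\mathrm d\theta}{\eta(\theta)}\le C_1\sqrt R,\qquad
 \eta(\theta):=\min_{z\in\cZ,\ |z-z_1|\le R}\|\Pi(z)Q\cB(\xi+\theta v)\| .
\end{equation}
\end{lemma}

\begin{proof}
The map $hL(z)$ vanishes on $\cE$, so $\Gamma(z)=hL(z)\Pi(z)Q\cB$. Hence $\sigma_3(\Pi(z)Q\cB)$ has a positive lower bound on $\cZ$.

Draw $\xi$ uniformly from $\{\|\xi\|\le\varepsilon,\ d^\top\xi\ge0\}$, and fix $\theta\in[0,1]$ and $s\in(0,1]$. The range of $z$ in \eqref{eq:segment} has an $s$-net with at most $3R/s$ points. If $\eta(\theta)\le s$, the Lipschitz continuity of $\Pi$ gives $\|\Pi(z)Q\cB(\xi+\theta v)\|\le Cs$ at one of them. For a given $z$, this confines three orthonormal coordinates of $\xi$ to intervals of length $O(s)$. Therefore $\mathbb P(\eta(\theta)\le s)\le C'Rs^2$, with $C'$ independent of $z_1,R,d,\theta,s$. It follows that
\[
 \mathbb E\,\frac1{\eta(\theta)}\le\sqrt R+\int_{\sqrt R}^\infty\frac{C'R}{x^2}\dd x=(1+C')\sqrt R .
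\]
Integration over $\theta$ shows that a suitable $\xi$ exists.
\end{proof}

\begin{proposition}\label{prop:dense}
Let Assumption~\ref{as:2} hold. The controls whose regular solution is defined on $[0,T]$ or reaches $\R^\ell\times\partial\cZ$ are dense in $L^2(0,T;U)$.
\end{proposition}

\begin{proof}
Put $\kappa_1=\kappa+1$. It suffices to approximate step functions, and we may assume that their steps have length at most $1/(5\kappa_1)$. Let $I$ be one step, with value $v$, and let $\varepsilon\in(0,1]$. From any regular state with $z\in\cZ$ at the left end of $I$, we construct a control $\tilde u$ with
\begin{equation}\label{eq:goal}
 \int_I\|\tilde u-v\|^2\dd t\le5\varepsilon^2|I|
\end{equation}
whose solution stays regular until $I$ ends or $z$ reaches $\partial\cZ$. Concatenating these controls proves the proposition. The construction stops as soon as one of the two events occurs. If $\partial\cZ$ is reached, we use the given step function from then on.

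\emph{Step 1: differential inequalities.}
Suppose that we hold a value $v'$ with tolerance at most $\delta'/b$ and floor $\delta'$. Let $g=PQ\cB v'$. By \eqref{eq:proj} and $Q\cA Y=Q\cA X$,
\[
 \dot X=g+e,\qquad e:=Q\cA Y+PQ\cB(\tilde u-v')\in\ran P,\qquad \|e\|\le\kappa_1\rho .
\]
Set $p=\|g\|$, $F=\langle X,\cB v'\rangle$ and $\varphi=F/\rho$. Both $X$ and $\dot X$ belong to $\ran P\cap\cE^\perp$, so $F=\langle X,g\rangle$ and $\dot F=\langle\dot X,g\rangle$. Consequently,
\begin{equation}\label{eq:ineq}
 \|\dot X\|\le p+\kappa_1\rho,\qquad |\dot\rho-\varphi|\le\kappa_1\rho,\qquad \dot F\ge p^2-\kappa_1\rho p,\qquad p\ge\|\Pi(z)Q\cB v'\| .
\end{equation}
Wherever $|\varphi|\le p/2$ and $6\kappa_1\rho\le p$, these bounds give
\begin{equation}\label{eq:turn}
 \rho\dot\varphi=\dot F-\varphi\dot\rho\ge\Big(1-\frac16-\frac14-\frac1{12}\Big)p^2=\frac{p^2}2,
 \qquad \frac{\|\dot X\|}\rho\le\frac{7\dot\varphi}{3p}.
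\end{equation}

\emph{Step 2: constants and first phase.}
Let $\Lambda=b(\|v\|+1)$, and take $D$ and $C_1$ from Lemmas~\ref{lem:path} and~\ref{lem:segment}. Since $\sqrt R=o(R)$, we can fix $R\ge1$ such that
\[
 n_*:=1+3\Lambda C_1\sqrt R\quad\text{satisfies}\quad Dn_*\le R .
\]
Put $\eta_*=\frac\Lambda2e^{-\Lambda C_1\sqrt R}$. Choose $\delta>0$ so small that $\bar\rho:=\delta e^{2n_*}$ satisfies
\begin{equation}\label{eq:delta}
 6\kappa_1\bar\rho\le\eta_*,\qquad (\|v\|+2)^2\,n_*\bar\rho/\eta_*\le\varepsilon^2|I| .
\end{equation}
If $\rho>\delta$ initially, hold $v$ with tolerance $\varepsilon$ and floor $\delta$. In either case, unless the construction has stopped, we arrive at a regular state with values $X_1$, $z_1$ and $\rho_1\in(0,\delta]$. From now on, all values are held with floor $\delta':=\frac12\rho_1e^{-2n_*}$ and tolerance $\min\{\varepsilon,\delta'/b\}$.

\emph{Step 3: a chain of control values.}
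Apply Lemma~\ref{lem:segment} with $d=\cB^*X_1$. The function $\eta$ is $\Lambda$-Lipschitz, so for every $\theta\in[0,1]$,
\[
 C_1\sqrt R\ge\int_0^{1/2}\frac{\mathrm ds}{\eta(\theta)+\Lambda s}.
\]
This implies $\eta\ge\eta_*$. Starting from $\theta_0=0$, define
\[
 v_j=\xi+\theta_jv,\qquad \theta_{j+1}=\min\Big\{1,\ \theta_j+\frac{\eta(\theta_j)}{2\Lambda}\Big\},
\]
and let $n$ be the first index with $\theta_n=1$. On $[\theta_j,\theta_{j+1}]$ we have $\eta\le\frac32\eta(\theta_j)$. Each of the first $n-1$ of these intervals thus contributes at least $1/(3\Lambda)$ to the integral in \eqref{eq:segment}, and so $n\le n_*$. The quantities $\varphi_j:=\langle X,\cB v_j\rangle/\rho$ satisfy
\begin{equation}\label{eq:switch}
 \varphi_0\ge0\ \text{ at }X=X_1,\qquad |\varphi_{j+1}-\varphi_j|\le\tfrac12\eta(\theta_j).
\end{equation}

\emph{Step 4: the maneuver.}
In stage $j=0,\dots,n-1$, hold $v_j$ until $\varphi_j\ge\frac12\eta(\theta_j)$. The stage is empty if this already holds at its start. By \eqref{eq:switch}, stage $j$ starts with $\varphi_j\ge0$. We show by induction on $j$ that the integral of $\|\dot X\|/\rho$ over stage $j$ stays below $2$.

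As long as this integral is at most $2$, Lemma~\ref{lem:path}(b), applied to stages $0,\dots,j$, gives
\begin{equation}\label{eq:boot}
 |z-z_1|\le Dn_*\le R,\qquad 2\delta'\le\rho\le\bar\rho .
\end{equation}
So the floor is not reached, and $p\ge\eta(\theta_j)\ge6\kappa_1\rho$. Hence \eqref{eq:turn} applies, and $\varphi_j$ increases within $[0,\frac12\eta(\theta_j)]$. The second inequality in \eqref{eq:turn} now bounds the integral by $7/6$. It therefore never reaches $2$, which completes the induction.

The first inequality in \eqref{eq:turn} shows that each stage lasts at most $\bar\rho/\eta_*$. The whole maneuver thus lasts at most $n_*\bar\rho/\eta_*$. It ends with $\varphi_n\ge0$ and $\rho\ge2\delta'$, by \eqref{eq:switch} and \eqref{eq:boot}.

\emph{Step 5: no return.}
Hold $v_n=v+\xi$ for the rest of $I$. The quotient $q=F/\rho^2$ is nonnegative at the start of this phase. By \eqref{eq:ineq}, we have $\dot F\ge-\kappa_1^2\rho^2/4$ and $|\dot\rho/\rho-q|\le\kappa_1$. Wherever $-\kappa_1\le q\le0$, it follows that
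\[
 \dot q=\frac{\dot F}{\rho^2}-2q\frac{\dot\rho}\rho\ge-\frac{17}4\kappa_1^2 .
\]
Since $|I|\le1/(5\kappa_1)$, we conclude that $q>-\kappa_1$ throughout. Hence $\dot\rho\ge-2\kappa_1\rho$ and $\rho\ge2e^{-2/5}\delta'>\delta'$. The floor is never reached, and the solution stays regular by Lemma~\ref{lem:hold}.

Finally, $\|\tilde u-v\|\le\|v\|+2$ during Step 4, and $\|\tilde u-v\|\le2\varepsilon$ at all other times. With \eqref{eq:delta}, this proves \eqref{eq:goal}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:1} hold, and let $T>0$ be arbitrary.
\begin{enumerate}
\item[(i)] The set $\Ureg$ is open in $L^2(0,T;U)$. For $u\in\Ureg$, problem \eqref{eq:rom} has exactly one classical solution, which is also the only relaxed solution. It belongs to $H^1(0,T;\R^{\ell+1})$ and depends locally Lipschitz continuously on $u$ in this norm.
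\item[(ii)] If $\cT$ is bounded and $\inf_{z\in\R}\sigma_3(\Gamma(z))>0$, then $\Ureg$ is dense in $L^2(0,T;U)$.
\item[(iii)] If $\cT$ is arbitrary and $\rank\Gamma(z)\ge3$ for all $z$, then for every $u$ in a dense $G_\delta$ subset of $L^2(0,T;U)$, either $u\in\Ureg$ or the path $z$ of the regular solution is unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w$ be the regular solution for $u$, restricted to a compact interval $[0,t_1]$ in its domain. On a compact neighborhood of its range, $G$ is bounded and Lipschitz. For $\tilde u$ close to $u$, Gr\"onwall's inequality gives $\|\tilde w(t)-w(t)\|\le C\|\tilde u-u\|_{L^2}$ as long as $\tilde w$ stays in this neighborhood. So $\tilde w$ stays there up to time $t_1$, and \eqref{eq:ode} gives a bound of the same form in $H^1(0,t_1)$. Taking $t_1=T$ and using Lemma~\ref{lem:relaxed} proves (i).

Part (ii) is Proposition~\ref{prop:dense} with $\cZ=\R$.

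For (iii) and $k\in\mathbb N$, let $\mathcal U_k$ consist of $\Ureg$ and of all controls whose regular solution satisfies $|z-z_0|>k$ at some time. This set is open by the first paragraph. Since $\Gamma$ is continuous, Assumption~\ref{as:2} holds for $\cZ=[z_0-k-1,z_0+k+1]$. Thus $\mathcal U_k$ is dense by Proposition~\ref{prop:dense}. By Baire's theorem, $\bigcap_k\mathcal U_k$ is a set as claimed.
\end{proof}

\begin{remark}\label{rem:rank}
For periodic groups, the hypothesis of (ii) is simply $\rank\Gamma(z)\ge3$ over one period. For unitary groups we have $\Gamma(z)=hV^*\cT(-z)\cB$. In terms of the matrices $N=V^*W$ and $M_2=W^*W$ of \cite{BBS}, this gives
\[
 \Gamma(z)^*\Gamma(z)=B_1(z)^\top(M_2-N^\top N)B_1(z).
\]
Suppose in addition that $\ran\cB$ is $\cT$-invariant, as it is for the Fourier control shapes in \cite[Section~4]{BBS}. Then $\cT(-z)$ maps $\ran\cB$ isometrically onto itself, and the hypothesis of (ii) reduces to the single condition $\rank\Gamma(0)\ge3$. Periodicity is not needed in this case.
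\end{remark}

\subsection{Weak solutions for all controls and existence of optimal controls}

No rank condition is used in this subsection. Both theorems rest on one compactness statement.

\begin{lemma}\label{lem:compact}
Let $\cZ$ be a compact interval, or let $\cT$ be periodic and $\cZ=\R$. Let $u_n\rightharpoonup u$ in $L^2(0,T;U)$. Let $w_n$ be trajectories with paths in $\cZ$, states $Y_n$, residuals $r_n$ with respect to $u_n$, and sets $\mathcal O_n$ as in Definition~\ref{def:weak}. Assume that
\[
 \|\dot Y_n-\cA Y_n\|\le b\|u_n\|,\qquad r_n\perp\cE,\qquad \|Y'(w_n)^*r_n\|_{L^2(\mathcal O_n)}\to0 .
\]
Then there is a relaxed solution $w$ for $u$, with path in $\cZ$, such that along a subsequence $Y_n\to Y$ in $C([0,T];H)$ and $r_n\rightharpoonup r$ in $L^2(0,T;H)$.
\end{lemma}

\begin{proof}
The estimate \eqref{eq:apriori} holds for $Y_n$. So $Y_n$ is bounded in $H^1(0,T;H)$, and $\alpha_n$ is uniformly bounded. By the hypothesis on $\cZ$, all $Y_n$ take values in one compact subset of $H$. Along a subsequence, $Y_n\to Y$ uniformly and weakly in $H^1$. The sequence $\cA Y_n$ is bounded by \eqref{eq:kappa} and $\cA$ is closed, so $\cA Y_n\rightharpoonup\cA Y$ in $L^2$. Hence $r_n\rightharpoonup r:=\dot Y-\cA Y-\cB u$, and $r\perp\cE$.

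Let $I$ be a connected component of $\mathcal O=\{t:Y(t)\notin\cE\}$. Fix $t_I\in I$, with $t_I=0$ if $0\in I$. In the periodic case, subtract from $z_n|_I$ a multiple of the period so that $z_n(t_I)$ is bounded; no shift is made if $t_I=0$. This changes neither $Y(w_n)$ nor $Y'(w_n)$.

On a compact subinterval of $I$, the functions $\rho_n$ have a common positive lower bound for large $n$. By Lemma~\ref{lem:path}(a), the paths $z_n$ are equicontinuous there. The Arzel\`a--Ascoli theorem and a diagonal argument give a subsequence for which $z_n$, and hence $w_n=(L(z_n)Y_n,z_n)$, converge locally uniformly on every component. The limit $w$ is continuous on $\mathcal O$, with $Y(w)=Y$ and $w(0)=w_0$. Since $Y'(w_n)\to Y'(w)$ locally uniformly, we obtain $Y'(w)^*r=0$ a.e.\ on $\mathcal O$. Outside $\mathcal O$ we put $w=(L(z_0)Y,z_0)$.
\end{proof}

\begin{theorem}\label{thm:weak}
Let Assumption~\ref{as:1} hold, and let $\cT$ be periodic. Then every $u\in L^2(0,T;U)$ has a weak solution on $[0,T]$. Each weak solution extends the regular solution and satisfies
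\[
 \|Y\|_{H^1(0,T;H)}\le C\big(\|\alpha_0\|+\|u\|_{L^2(0,T;U)}\big),
\]
with $C$ independent of $u$ and $w_0$.
\end{theorem}

\begin{proof}
The second sentence follows from Lemma~\ref{lem:relaxed} and \eqref{eq:apriori}. For existence we add $1/n$ to the last diagonal entry of the mass matrix. This Tikhonov-type regularization, cf.~\cite{FLLN}, is used numerically in \cite[Remark~3.3]{BBS2}. Consider
\[
 \big(\mathsf M(w_n)+n^{-1}e_ze_z^\top\big)(\dot w_n-e_z)=Y'(w_n)^*\cB u,\qquad w_n(0)=w_0 .
\]
The matrix on the left is positive definite everywhere, because $\cT(z)V$ is injective. Put $d_n=\dot Y_n-\cA Y_n=Y'(w_n)(\dot w_n-e_z)$. Testing with $\dot w_n-e_z$ gives
\begin{equation}\label{eq:energy}
 \|d_n\|^2+n^{-1}(\dot z_n-1)^2=\langle d_n,\cB u\rangle .
\end{equation}
Thus $\|d_n\|\le b\|u\|$ and $|\dot z_n-1|\le\sqrt n\,b\|u\|$. For fixed $n$, both $z_n$ and $\alpha_n$ therefore stay bounded, and $w_n$ exists on $[0,T]$. Moreover, $Y'(w_n)^*r_n=-n^{-1}(\dot z_n-1)e_z$. This tends to zero in $L^2$, and its first block says that $r_n\perp\cV_{z_n}$. Lemma~\ref{lem:compact} yields a relaxed solution $w$, with $d_n\rightharpoonup d:=\dot Y-\cA Y$ along a subsequence.

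By Lemma~\ref{lem:relaxed}, $d(t)$ is an orthogonal projection of $\cB u(t)$. So \eqref{eq:energy} implies
\[
 \limsup_n\|d_n\|_{L^2}^2\le\int_0^T\langle d,\cB u\rangle\dd t=\|d\|_{L^2}^2 .
\]
Hence $r_n\to r$ strongly in $L^2$, and a.e.\ along a further subsequence. For $t\notin\mathcal O$, redefine $z(t)$ as the limit inferior of the values $z_n(t)$ reduced modulo the period, and put $\alpha(t)=L(z(t))Y(t)$. This choice is measurable and leaves $Y$ unchanged. From $\Pi(z_n)r_n=0$ we get $\Pi(z)r=0$ a.e.\ outside $\mathcal O$. There $\cA Y\in\cE$, so $\ran Y'(w)=\cV_z$. Thus \eqref{eq:gal} holds a.e.\ on $[0,T]$.
\end{proof}

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{as:1} hold. Let $\cZ$ be a compact interval containing $[z_0,z_0+T]$, or let $\cT$ be periodic and $\cZ=\R$. Then, for every $\mu>0$ and $y_{\mathrm d}\in L^2(0,T;H)$, the problem
\begin{equation}\label{eq:ocp}
 \min\ \cJ(Y(w),u)\quad\text{s.t.}\quad u\in L^2(0,T;U),\ \ w\text{ a relaxed solution for }u\text{ with path in }\cZ
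\end{equation}
has a minimizer $(\bar w,\bar u)$. If $\cE=\{0\}$, then $\bar w$ is a weak solution, so the minimum over weak solutions is attained as well.
\end{theorem}

\begin{proof}
The pair $u=0$, $w(t)=(\alpha_0,z_0+t)$ is feasible. Let $(w_n,u_n)$ be a minimizing sequence. Since $\mu>0$, we may assume that $u_n\rightharpoonup\bar u$. By Lemma~\ref{lem:relaxed}, the sequence satisfies the hypotheses of Lemma~\ref{lem:compact}. We obtain a feasible pair $(\bar w,\bar u)$ with $Y_n\to Y(\bar w)$ uniformly along a subsequence. It is a minimizer because the $L^2$ norm is weakly lower semicontinuous.

Let $\cE=\{0\}$. Replacing $\bar u$ by zero outside $\mathcal O$ keeps $\bar w$ a relaxed solution. Minimality therefore forces $\bar u=0$ a.e.\ outside $\mathcal O$. On this set also $Y=0$ and $\dot Y=0$ a.e., so $r=0$ a.e.\ there.
\end{proof}

\begin{remark}
The condition $\cE=\{0\}$ follows from the linear independence of all $\phi_i,\cA\phi_i$, which is assumed in the unitary part of \cite[Theorem~3.1]{BBS} and means $K_1=\{0\}$. If $\bar u\in\Ureg$, then $\bar w$ is classical by Theorem~\ref{thm:main}(i). This is the case in the range of $\mu$ covered by \cite[Theorem~3.3]{BBS}, where comparison with $u=0$ places $\bar u$ in the small ball.
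\end{remark}

\section{Examples}\label{sec:ex}

Two of the examples concern periodic advection. There $H=L^2(0,2\pi)$, $\cA=-\partial_x$ with periodic boundary conditions, and $\cT(z)\phi=\phi(\cdot-z)$. We denote by $\mathsf c_k$ and $\mathsf s_k$ the normalized functions $\cos kx$ and $\sin kx$, so that $\cA\mathsf c_k=k\mathsf s_k$ and $\cA\mathsf s_k=-k\mathsf c_k$ for $k\ge1$, and $\cA\mathsf c_0=0$. In all examples, $\ell=3$ and $z_0=0$, and $e_1,e_2,e_3$ is the standard basis of $\R^3$.

\subsection{Rank two does not suffice}

\begin{proposition}\label{prop:two}
There is a periodic advection problem that satisfies Assumption~\ref{as:1} and $\rank\Gamma(z)=2$ for all $z$, and for which a nonempty open set of controls lies outside $\Ureg$ and has regular solutions with bounded paths.
\end{proposition}

\begin{proof}
Let $\cB$ be an isometry from $\R^3$ onto the invariant space $\mathcal R=\spn\{\mathsf c_0,\mathsf c_1,\mathsf s_1\}$. With $\nu=(\mathsf c_0-\mathsf c_1)/\sqrt2$, take
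\[
 \phi_1=(\mathsf c_0+\mathsf c_1)/\sqrt2,\qquad \phi_2=\mathsf s_1,\qquad \phi_3=(\nu+\mathsf c_2)/\sqrt2,\qquad \alpha_0=e_2 .
\]
We have $\cA\phi_1=\phi_2/\sqrt2$ and $\cA\phi_2=(\nu-\phi_1)/\sqrt2$, and
\[
 he_1=0,\qquad he_2=(\nu-\mathsf c_2)/(2\sqrt2),\qquad he_3=\sqrt2\,\mathsf s_2 .
\]
Hence $K_1=\R e_1$ and $K_2=\{0\}$, so $\cE=\{0\}$. Since $V^*$ maps $\mathcal R$ onto $\R^3$, the matrix $\Gamma(z)$ has rank two for all $z$.

At a regular point with $\alpha_3=0$ we have $\alpha_2\ne0$, and $Y'(w)$ maps $\{\beta_3=0\}\times\R$ onto $\mathcal R$. So $P\cB=\cB$ there, and the vector field in \eqref{eq:ode} is tangent to $\{\alpha_3=0\}$. The regular solution therefore stays in this hyperplane, and $Y$ equals the solution $y$ of \eqref{eq:fom} with $y_0=\mathsf s_1$. Along it,
\[
 2\langle y,\mathsf c_0\rangle^2=\alpha_1^2<\|y\|^2 .
\]
For $\cB u\equiv2\mathsf c_0/T$, however, $y(t)=\cT(t)\mathsf s_1+(2t/T)\mathsf c_0$. This function satisfies $2\langle y(T),\mathsf c_0\rangle^2>\|y(T)\|^2$ and $\min_t\|y(t)\|>1/2$. Both strict inequalities persist for nearby controls. The first excludes these controls from $\Ureg$. The second bounds their paths, by Lemma~\ref{lem:path}(b) applied on finitely many subintervals.
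\end{proof}

\subsection{Escape of the path}

\begin{proposition}\label{prop:escape}
There is a problem with an unbounded group that satisfies the hypotheses of Theorem~\ref{thm:main}(iii), and for which $z\to\infty$ before time $T$ for a nonempty open set of controls.
\end{proposition}

\begin{proof}
Let $H=U=\R^3\times\R^3$, $\cA(y_1,y_2)=(0,-y_2)$, $\cB=I$, $V\beta=(\beta,\beta)/\sqrt2$ and $\alpha_0\ne0$. The map $h\beta=(\beta,-\beta)/(2\sqrt2)$ is injective and $L(z)$ is onto, so $\rank\Gamma(z)=3$.

In the variables $a=\alpha/\sqrt2$ and $s=e^{-z}$ we have $Y=(a,sa)$. This formula defines an immersion on all of $\{a\ne0\}\times\R$. There the Galerkin condition is a smooth control-affine system, which agrees with \eqref{eq:ode} for $s>0$. The curve $a\equiv\alpha_0/\sqrt2$, $s=1-2t/T$ solves it for $u=\dot Y-\cA Y$. For all nearby controls, the solution exists on $[0,T]$ and has $s(T)<0$. At the first zero of $s$, the path $z=-\ln s$ tends to infinity.
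\end{proof}

\subsection{Nonuniqueness and nonexistence of classical minimizers}

In the last example, the optimal control removes a wave and then creates one at a different position.

\begin{proposition}\label{prop:jump}
There is a periodic advection problem with $K_1=\{0\}$ that satisfies the hypotheses of Theorem~\ref{thm:main}(ii) and has the following properties.
\begin{enumerate}
\item[(a)] Some controls have two $H^1$ solutions with different reconstructed states.
\item[(b)] For every $\mu>0$ there is a target $y_{\mathrm d}$ for which the infimum of $\cJ$ over classical solutions equals the minimum in \eqref{eq:ocp} with $\cZ=\R$, but is not attained.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $T=2$, $\phi_k=\mathsf c_k$ for $k=1,2,3$, and $\alpha_0=e_1$. Let $\cB$ be an isometry from $\R^6$ onto $\spn\{\mathsf c_k,\mathsf s_k:k=1,2,3\}$. Then $he_k=k\mathsf s_k$, so $K_1=\{0\}$ and $\rank\Gamma(z)=3$ for all $z$. With $f(t)=\cos^2(\pi t/2)$, define
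\[
 \Xi(t)=f(t)\mathsf c_1\quad(t\le1),\qquad \Xi(t)=f(t)\mathsf s_1\quad(t\ge1).
\]
Then $\Xi\in H^2(0,2;H)$, $\Xi(0)=\mathsf c_1$ and $\dot\Xi(2)=0$. For $n\ge2$, define $\Xi_n$ in the same way from $f_n=\max\{f-1/n,0\}/(1-1/n)$. We have $\Xi_n\to\Xi$ in $H^1$.

The function $f_n$ vanishes on an interval around $t=1$. Let $z_n(t)-t$ equal $0$ before this interval, equal $\pi/2$ after it, and be affine on it. Put $\alpha_n=f_ne_1$, and define $u_n$ by $\cB u_n=\cT(t)\dot\Xi_n$. Then $Y_n=\cT(t)\Xi_n$ has zero residual, so $w_n$ is an $H^1$ solution for $u_n$.

A second $H^1$ solution for $u_n$ has $z(t)=t$, with $\alpha=f_ne_1$ for $t\le1$ and $\alpha=0$ for $t\ge1$. Indeed, for $t>1$ its residual $-\dot f_n\cT(t)\mathsf s_1$ is orthogonal to $\ran Y'(w)=\cV_t$. This proves (a).

For (b), let $y_{\mathrm d}=\cT(t)(\Xi-\mu\ddot\Xi)$. For any relaxed solution, $\hat Y:=\cT(-t)Y$ satisfies $\|\frac{\mathrm d}{\mathrm dt}\hat Y\|\le\|u\|$ by Lemma~\ref{lem:relaxed}. Thus
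\[
 \cJ(Y,u)\ge\Phi(\hat Y):=\frac12\int_0^2\|\hat Y-\Xi+\mu\ddot\Xi\|^2\dd t+\frac\mu2\int_0^2\Big\|\frac{\mathrm d}{\mathrm dt}\hat Y\Big\|^2\dd t .
\]
The functional $\Phi$ is strictly convex on $\{\hat Y\in H^1:\hat Y(0)=\mathsf c_1\}$. The function $\Xi$ satisfies its Euler--Lagrange equation and the natural boundary condition, so it is the unique minimizer. Since $\cJ(Y_n,u_n)=\Phi(\Xi_n)\to\Phi(\Xi)$, the classical infimum and the relaxed minimum both equal $\Phi(\Xi)$.

A classical minimizer would therefore satisfy $\cT(z-t)V\alpha=\Xi$. Comparing the coefficients of $\mathsf c_1$ and $\mathsf s_1$ gives $\sin(z-t)=0$ for $t<1$ and $\cos(z-t)=0$ for $t>1$. This contradicts the continuity of $z$ at $t=1$.
\end{proof}

\section{Conclusion and outlook}\label{sec:concl}

For bounded groups with a uniform rank-three condition, the tPOD-G model is well-posed in $H^1$ outside a closed nowhere dense set of controls, and the number three is optimal. For periodic groups, or under a path bound, optimal controls exist among relaxed solutions for every regularization parameter. The last example shows that some enlargement of the classical solution class is necessary for this.

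Several questions remain open. We have not shown that the relaxed minimum always equals the classical infimum, and we have not derived optimality conditions at degenerate minimizers. The rank condition requires at least three inputs and three modes. Its uniform version also fails for translations on the whole line, where $B_1(z)\to0$ as $|z|\to\infty$, so Theorem~\ref{thm:main} does not exclude escape of the path there. Models with several frames are a further natural next step.

\end{document}
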